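# Information Freshness under Unknown Traffic in Poisson Networks: The Limits of Static Access and Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random access policy that fixes each link's access probability and power once can respond to the traffic only because empty queues fall silent. We determine how much this mechanism achieves in a Poisson bipolar network with Rayleigh fading and interacting first-come-first-served queues, without a mean-field approximation. The update rate $\xi$ is known only to lie in $[\xi_1,\xi_2]$. The goal is to maximize the worst-case throughput of links whose peak age of information is below $a/\xi$. The network is dense enough to be fully loaded at rate $\xi_1$. As $L=\ln(\xi_2/\xi_1)\to\infty$ and $\xi_2\to0$, we show that: *i)* the best location-blind policy attains a normalized throughput asymptotic to $(1-1/a)\kappa/L$, where $\kappa$ is an explicit integral determined by the fixed set of allowed powers; *ii)* complete location information gains at most a constant factor; and *iii)* in the dominant system, where transmitters send dummy packets, the blind optimum is smaller by a factor $e$ at a single power and gains nothing from power control. For a noise-free network with an interval of powers, the loss $1/L$ is removed if and only if the dynamic range is at least a fixed positive power of $\xi_2/\xi_1$.

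## I. Introduction

The age of information (AoI) measures how old the most recently delivered update is [1]. In a large wireless network it depends on the queues at the transmitters and on the geometry of the interference. Yang, Arafa, Quek and Poor [2] studied both in a Poisson network of first-come-first-served (FCFS) queues. Building on [3], they let each transmitter compute an access probability from the nodes in a stopping set around it. Later work treats packet replacement [4], locally adaptive power [5] and a common receiver [6].

The rule of [2] does not involve the packet arrival rate, yet it is reported there to adapt to the traffic. The only source of such adaptation is that a transmitter with an empty buffer causes no interference. This suggests a question: *how many links can one static policy keep fresh at every traffic level?* The answer also bears on a question raised at the end of [2], namely how much non-binary power control can help.

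The obstacle is that the queues interact. For Poisson networks, the usual rigorous bounds compare the network with a dominant system, in which all transmitters are backlogged, or with a favorable system, in which failed packets are dropped [7]–[9]. Sharper formulas use a mean-field approximation [2], [10]. Exact results are available in other models, including a large collision channel [11] and homogeneous grids [12]. Our work departs from these in two respects.

1. *Design:* One policy must serve a whole range of arrival rates, and its powers may come from any compact set. For saturated links, on–off power control is optimal in several senses [13]. Here its loss is unbounded.
2. *Analysis:* We prove upper and lower bounds for the infinite interacting system, and their leading constants agree. The dominant system gives a different answer.

### A. Approach and Summary of Results

Call a link *fresh* if its peak AoI is below $a/\xi$, where $1<a\le\infty$. We count the packets delivered by fresh links per slot and per unit of normalized area. Let $V$ be the largest value of this count that one static policy can guarantee for all $\xi\in[\xi_1,\xi_2]$, and put $L=\ln(\xi_2/\xi_1)$. The results assume small rates and a network that is fully loaded at rate $\xi_1$.

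- For a fixed power set and location-blind policies, as $L\to\infty$ and $\xi_2\to0$,
$$V\sim\Big(1-\frac1a\Big)\frac{\kappa}{L}. \tag{1}$$
Without noise, $\kappa=1$ for one power. For an interval of powers with dynamic range $\Delta$ and path-loss exponent $\alpha$, it is $1+\frac{2}{e\alpha}\ln\Delta$. In the dominant system, $\kappa$ is replaced by $1/e$ in both cases.
- Sufficiently small observation disks leave (1) unchanged, and no stopping set improves it by more than a constant factor.
- For an interval of powers and no noise, $V$ has order $\min\{1,(1+\ln\Delta)/L\}$, uniformly in $\Delta$ and $L\ge2$. With enough dynamic range, a blind static policy is within a constant factor of a central scheduler that knows the rate and all locations.

Two tools hold for every placement of the links. One bounds the sum of the rates at which neighboring queues lose stability. The other bounds the peak AoI while accounting for the idle time of interferers. To our knowledge, both tools and the results above are new.

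Several ingredients have precedents. The stationary regime is constructed as in [12], [14], and ordering ALOHA queues by stability goes back to [15]. Access probabilities spread over many scales appear in [16], and logarithmic losses in simultaneous optimization appear in [17]. Power classes were introduced into ALOHA in [18]. Our square-root rule resembles the length-based rule of [19].

Section II gives the model, and Section III constructs the policy. Section IV proves its optimality and treats large dynamic ranges. Section V evaluates the constants, and Section VI concludes.

## II. System Model

**Table I: Notation Summary**

| Notation | Definition |
|---|---|
| $\lambda$; $r$; $T$ | Link density; link length; decoding threshold |
| $\alpha$; $\delta$; $c$ | Path-loss exponent; $2/\alpha$; contention area (4) |
| $\xi$; $L$ | Arrival rate; $\ln(\xi_2/\xi_1)$ |
| $\gamma_i$; $P_i$; $w_i$ | Access probability; power; $P_i^\delta$ |
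| $a$; $\psi$ | Age tolerance; $1-1/a$ |
| $\xi_i^*$ | Critical arrival rate of link $i$ |
| $\Theta_a(\xi)$; $V_S$ | Fresh throughput; its best guaranteed value |

### A. Network Structure

The transmitters $X_i$ form a static Poisson point process of density $\lambda$ in the plane. Receiver $y_i$ lies at distance $r$ from $X_i$ in an independent uniform direction. The path-loss exponent is $\alpha>2$ and the noise power is $\sigma^2\ge0$. Fading is Rayleigh, independent across node pairs and slots.

Each transmitter has an infinite FCFS buffer, empty at time $0$, and independent Bernoulli arrivals $\chi_i(t)$ of rate $\xi\in(0,1)$. A backlogged transmitter sends with probability $\gamma_i$ at power $P_i$. The packet leaves if its signal-to-interference-plus-noise ratio is at least $T$. The queue lengths therefore obey
$$Q_i(t+1)=(Q_i(t)-d_i(t))^++\chi_i(t), \tag{2}$$
where $d_i(t)$ indicates that link $i$ is granted access and would be decoded.

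Powers lie in a compact set $\mathcal P\subset(0,\infty)$ with dynamic range $\Delta=P_{\max}/P_{\min}$. A single power gives the model of [2]. Put $\delta=2/\alpha$ and $w_i=P_i^\delta$. Let $\mathcal W=\{P^\delta:P\in\mathcal P\}$, with smallest and largest elements $w_-$ and $w_+$. Define
$$\phi(w)=e^{-Tr^\alpha\sigma^2/w^{1/\delta}},\qquad h_{ji}=\Big(1+\frac{P_i\|X_j-y_i\|^\alpha}{P_jTr^\alpha}\Big)^{-1}.$$
Write $\phi_i=\phi(w_i)$ and $\zeta_j=\mathbf 1\{Q_j>0\}$. Given the history $\mathcal F_t$ before slot $t$, averaging over fading and access gives
$$\mathbb E[d_i(t)\mid\mathcal F_t]=\gamma_i\phi_i\prod_{j\ne i}\big(1-h_{ji}\gamma_j\zeta_j(t)\big). \tag{3}$$
We will also use
$$\int_{\mathbb R^2}h_{ji}\,dX_j=c\,\frac{w_j}{w_i},\qquad c=\pi r^2T^\delta\frac{\pi\delta}{\sin\pi\delta}. \tag{4}$$

### B. Age of Information

Suppose the $n$th packet of link $i$ is generated in slot $t_n$ and delivered in slot $t_n'$. The age just before this delivery is $t_n'-t_{n-1}$. The peak AoI $A_i^{\rm p}$ is the upper limit of the averages of these values. It is infinite if deliveries cease.

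Fix $a\in(1,\infty]$ and put $\psi=1-1/a$. Link $i$ is *fresh* if $A_i^{\rm p}<a/\xi$. For $a=\infty$, this means that its peak AoI is finite. With $\mathbb P^0$ the Palm law of the typical link, the *fresh throughput* is
$$\Theta_a(\xi)=\lambda c\,\xi\;\mathbb P^0\big(A_0^{\rm p}<a/\xi\big). \tag{5}$$
We count fresh links because the network mean of the peak AoI is always infinite (Remark 1).

### C. Stopping Sets and Scheduling Policy

Each link carries an independent random seed. A *static policy* with stopping set $S$ is a translation-invariant measurable rule that selects $(\gamma_i,P_i)\in[0,1]\times\mathcal P$ once. It uses the link's own seed and the links that have an endpoint in the window $S$ around $X_i$, together with their seeds. It may depend on all parameters except the actual rate $\xi$.

Policies with $S=\emptyset$ are called *blind*. Their pairs $(\gamma_i,P_i)$ are i.i.d. and independent of the geometry. Define
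$$V_S=\sup_{\text{policies}}\ \inf_{\xi_1\le\xi\le\xi_2}\Theta_a(\xi). \tag{6}$$
Every stopping set satisfies $V_\emptyset\le V_S\le V_{\mathbb R^2}$. We write $\hat V_S$ for the same quantity in the dominant system, where empty transmitters send dummy packets.

Our asymptotic statements use the following regime.

**Assumption 1.** *The parameters $\alpha,T,r,\sigma^2,a,\mathcal P$ are fixed, while $L\to\infty$, $\xi_2\to0$ and $\lambda c\,\xi_1\ge1$.*

The last condition ensures that enough traffic is offered at every rate in the range. The constant in (1) is
$$\kappa=\int_0^\infty k(J)\,dJ,\qquad k(J)=\max_{w\in\mathcal W}\frac{\phi(w)}{w}e^{-J/w}. \tag{7}$$
Without noise, this is Shtarkov's normalizing integral [20] for the exponential laws with means in $\mathcal W$.

## III. Scheduling Policy Design

### A. Preliminaries

In this subsection we fix a *configuration*, meaning all locations, access probabilities and powers. Expectations are over arrivals, access decisions and fading.

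**Lemma 1.** *The queue lengths increase in distribution to a stationary solution $\bar Q$ of (2), whose entries may be infinite. It has the following properties.*

*(a) Each link is either* stable, *with $\bar Q_i<\infty$ a.s., or* saturated, *with $\bar Q_i=\infty$ a.s. There is a critical rate $\xi_i^*\in[0,\gamma_i]$ such that link $i$ is stable for $\xi<\xi_i^*$ and saturated for $\xi>\xi_i^*$. In the stationary regime, a stable link satisfies*
$$\xi=\phi_i\,\mathbb E\Big[\gamma_i\zeta_i\prod_{j\ne i}(1-h_{ji}\gamma_j\zeta_j)\Big]. \tag{8}$$

*(b) Almost surely, $A_i^{\rm p}=(1+\mathbb E\bar Q_i)/\xi$. In particular, fresh links are stable.*

*(c) If link $i$ is fresh and $\mathcal U$ is any set of saturated links, then*
$$\xi(1-\xi)\le\psi\,\gamma_i\phi_i\prod_{j\in\mathcal U}(1-h_{ji}\gamma_j). \tag{9}$$

*Proof:* See Appendix A. ∎

To bound the age from above, choose for each link $i$ a set $\mathcal H_i$ of other links whose idle time we wish to exploit. All remaining links are treated as backlogged. Put
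$$s_i=\gamma_i\phi_i\prod_{j\notin\mathcal H_i\cup\{i\}}(1-h_{ji}\gamma_j),\qquad b_{ij}=h_{ji}\gamma_j\mathbf 1\{j\in\mathcal H_i\}, \tag{10}$$
and let $\mathbf B=(b_{ij})$. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Let $0<\epsilon<1/3$. Suppose that the numbers $m_i\in[1,\infty]$ satisfy $m_i\ge1/s_i$ and $(\mathbf Bm)_i\le\epsilon m_i$ for every $i$. Put $\beta_i=(1-3\epsilon)/m_i$. Then, for every link $i$ and every $\xi<\beta_i$,*
$$A_i^{\rm p}\le\frac1\xi+\frac1{\beta_i-\xi}. \tag{11}$$
*In particular, link $i$ is fresh whenever $\xi<\psi\beta_i$.*

*Proof:* See Appendix B. ∎

Thus $\beta_i$ acts as a service rate that is valid at all traffic levels, even when other links are saturated. The hypotheses always hold for
$$m=\sum_{n\ge0}\epsilon^{-n}\mathbf B^n(1/s), \tag{12}$$
since this vector satisfies $m=1/s+\mathbf Bm/\epsilon$.

### B. Ranked Scheduling Policy

*1) Design.* A *ranked policy* is specified by measurable functions
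$$\gamma(u)\in(0,\tfrac12],\qquad w(u)\in\mathcal W,\qquad g(u)\in[0,\bar g]$$
on an interval $[0,\ell]$, subject to $\int_0^\ell g/\gamma\,du\le\lambda c$. Each link independently draws a rank $u$ with sub-probability density $g(u)/(\lambda c\,\gamma(u))$ and then uses $\gamma(u)$ and $w(u)$. Links that draw no rank stay silent and are ignored.

We take $\mathcal H_i$ to be the links of smaller rank than $i$, and we define $m$ by (12). Let $\mathbb E_u$ denote Palm expectation given that the typical link has rank $u$.

**Lemma 2.** *Put $J(u)=\int_u^\ell gw\,dv$ and $\omega=2\bar g/\epsilon$. Then*
$$\bar s(u):=\mathbb E_u[s_0]=\gamma(u)\phi(w(u))e^{-J(u)/w(u)}, \tag{13}$$
$$F(u):=\mathbb E_u[1/s_0]\le\frac1{\bar s(u)}\exp\Big(\frac2{w(u)}\int_u^\ell\gamma gw\,dv\Big), \tag{14}$$
$$\mathbb E_u[m_0]\le F(u)+\int_0^u\omega e^{\omega(u-v)}\frac{w(v)}{w(u)}F(v)\,dv. \tag{15}$$

*Proof:* Equation (13) follows from the probability generating functional and (4). So does (14), using $\gamma h/(1-\gamma h)\le\gamma h(1+2\gamma)$.

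The $n$th term of (12) at link $0$ is a sum over chains of links $0=i_0,i_1,\dots,i_n$ with ranks $u=u_0>u_1>\dots>u_n$. These links are distinct. By the multivariate Mecke formula [21], the mean of the sum is an integral over $n$ links inserted into the Poisson process.

The links $i_0,\dots,i_{n-1}$ each multiply $1/s_{i_n}$ by at most $2$. The remaining factor has mean $F(u_n)$. Integrate the positions in the order $i_n,\dots,i_1$. By (4), link $i_p$ contributes $g(u_p)w(u_p)/w(u_{p-1})\,du_p$. The ratios telescope, so the mean of the $n$th term is at most
$$\omega^n\int_0^u\frac{(u-v)^{n-1}}{(n-1)!}\,\frac{w(v)}{w(u)}F(v)\,dv.$$
Summing over $n\ge1$ proves (15). ∎

We now give each rank a target rate $z(u)$, near which its links will saturate. At that rate the larger ranks are already saturated, while the smaller ranks cause little interference. Fix $0<\eta<\psi/3$, and set
$$\ell=L+\ln(1/\eta),\qquad \tau=(1-\eta)\kappa/\ell,\qquad z(u)=\xi_1e^{\ell-u}.$$
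Define $J(u)$ by $\int_0^{J(u)}k=\tau(\ell-u)$. Let $w(u)$ be the largest maximizer in (7) at $J(u)$. Finally, put
$$\mu(u)=w(u)k(J(u)),\qquad \gamma(u)=\frac{z(u)}{\mu(u)},\qquad g(u)=\frac{\tau}{\mu(u)}. \tag{16}$$
Since $gw=\tau/k(J)=-J'$, this $J$ agrees with the one in Lemma 2. Moreover $\bar s(u)=z(u)$.

**Theorem 2.** *Under Assumption 1, (16) eventually defines a ranked policy, and this policy satisfies*
$$\liminf\ L\inf_{\xi_1\le\xi\le\xi_2}\Theta_a(\xi)\ \ge\ (1-\eta)(\psi-3\eta)\,\kappa.$$

*Proof:* See Appendix C. ∎

*2) Examples.*

*a) One power.* Here $\kappa=\phi(w_+)$, and $\mu(u)=\phi(w_+)-\tau(\ell-u)$ is linear in the rank.

*b) An interval of powers, without noise.* The maximizer $w(u)$ is $J(u)$ clipped to $[w_-,w_+]$. Splitting (7) at $w_-$ and $w_+$ gives
$$\kappa=\Big(1-\frac1e\Big)+\frac1e\ln\frac{w_+}{w_-}+\frac1e=1+\frac{\delta}{e}\ln\Delta. \tag{17}$$
This is also an upper bound on $\kappa$ for any power set of dynamic range $\Delta$, with or without noise.

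*c) Finitely many powers.* Bounding the maximum in (7) by a sum gives $\kappa\le|\mathcal P|$. For two powers without noise and $W=\Delta^\delta$, direct integration gives
$$\kappa=1+(1-1/W)\,W^{-1/(W-1)}.$$

## IV. Performance Analysis

### A. Critical Rates and an Area Bound

Different links lose stability at different traffic levels, so the sum of their critical rates is not a throughput. It is nevertheless bounded among links that interfere strongly with one another.

**Lemma 3.** *Fix a configuration and $h\in(0,1]$. Let $\mathcal C$ be a finite set of links with $\phi_i\le\bar\phi$ for all $i\in\mathcal C$, and with $h_{ji}\ge h$ for all distinct $i,j\in\mathcal C$. For every $x\ge0$,*
$$\sum_{i\in\mathcal C:\,\xi_i^*>x}\xi_i^*\ \le\ \frac{\bar\phi}{h}\prod_{j\in\mathcal C:\,\xi_j^*\le x}(1-h\gamma_j). \tag{18}$$
*The left side is also at most*
$$\frac eh\exp\Big(-h\sum_{j\in\mathcal C}\min\{\gamma_j,x\}\Big). \tag{19}$$

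*Proof:* Denote the product in (18) by $\Pi(x)$. Let $x_1<\dots<x_N$ be the distinct critical rates in $\mathcal C$ that exceed $x_0=x$. Let $\mathcal C_n$ be the links of $\mathcal C$ with critical rate $x_n$.

Take $\xi\in(x_{n-1},x_n)$. The links in $\mathcal C_n$ are stable, and those appearing in $\Pi(x_{n-1})$ are saturated. Summing (8) over $\mathcal C_n$ gives
$$\xi|\mathcal C_n|\le\frac{\bar\phi}{h}\,\Pi(x_{n-1})\ \mathbb E\sum_{i\in\mathcal C_n}h\gamma_i\zeta_i\prod_{j\in\mathcal C_n\setminus\{i\}}(1-h\gamma_j\zeta_j).$$
For fixed $\zeta$, consider independent events with probabilities $h\gamma_j\zeta_j$. The last sum is the probability that exactly one of them occurs, so it is at most $1-\prod_{j\in\mathcal C_n}(1-h\gamma_j)$. Letting $\xi\uparrow x_n$ yields
$$x_n|\mathcal C_n|\le\frac{\bar\phi}{h}\big(\Pi(x_{n-1})-\Pi(x_n)\big).$$
Summing over $n$ proves (18).

Taking $\bar\phi=1$ in (18) shows that
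$$\sum_{j\in\mathcal C}\min\{\gamma_j,x\}\le\sum_{j\in\mathcal C:\,\xi_j^*\le x}\gamma_j+\frac1h.$$
Together with $1-h\gamma_j\le e^{-h\gamma_j}$, this gives (19). ∎

**Theorem 3.** *Let $h_0=T/(T+2^{3\alpha/2})$ and $C_0=10c/(r^2h_0)$. These constants depend only on $\alpha$ and $T$. For every density, stopping set and static policy,*
$$\sup_\xi\Theta_a(\xi)\le C_0,\qquad \int_0^1\Theta_a(\xi)\frac{d\xi}{\xi}\le C_0\kappa. \tag{20}$$
*Consequently $V_{\mathbb R^2}\le C_0\min\{1,\kappa/L\}$.*

*Proof:* Consider the links whose transmitters lie in a square of diameter $r$, and hence of area $r^2/2$. Any two of them satisfy $\|X_j-y_i\|\le2r$. Order them by decreasing power. Then $h_{ji}\ge h_0$ for $j<i$. For any numbers $p_i\in[0,1]$, telescoping gives
$$\sum_ip_i\prod_{j<i}(1-h_0p_j)\le1/h_0. \tag{21}$$
Taking $p_i=\gamma_i\zeta_i$ in (8) shows that the square holds at most $1/(h_0\xi)$ stable links. Campbell's theorem gives the first bound.

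Next split these links into bands $2^{n-1}<w_i\le2^n$. Within a band, $h_{ji}\ge h_0$ for every pair. For each band that meets $\mathcal W$, let $w^{(n)}$ be its largest allowed value. Lemma 3 with $x=0$ gives
$$\int_0^1\Theta_a(\xi)\frac{d\xi}\xi\le\lambda c\,\mathbb E^0[\xi_0^*]\le\frac{2c}{r^2h_0}\sum_n\phi(w^{(n)}).$$
With $y=2^{n-1}/w^{(n)}\in[\frac12,1]$, we have
$$\int_{2^{n-1}}^{2^n}k\ \ge\ \phi(w^{(n)})(e^{-y}-e^{-2y})\ \ge\ \phi(w^{(n)})/5.$$
Hence the sum over bands is at most $5\kappa$. ∎

**Remark 1.** *A square holds more than $1/(h_0\xi)$ transmitters with positive probability. Thus $\mathbb E^0A_0^{\rm p}=\infty$ for every static policy and every $\xi>0$. Unavoidable instability of this kind is known from [7].*

**Remark 2.** *Inequality (21) also applies with $p_i\in\{0,1\}$ and arbitrary powers. A central scheduler that does not observe the current fading therefore delivers, on average, at most $C_0$ packets per slot per area $c$.*

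### B. The Exact Law

**Theorem 4.** *Under Assumption 1,*
$$\lim L\,V_\emptyset=\Big(1-\frac1a\Big)\kappa. \tag{22}$$
*The same limit holds for $V_S$ when $S$ is a disk of radius $R$ centered at the transmitter and $\xi_2(\lambda R^2+\ln\lambda)^2\to0$.*

*Proof:* The lower bound follows from Theorem 2 by letting $\eta\to0$. The upper bound is proved in Appendix D. ∎

The dominant system behaves differently.

**Proposition 1.** *For all parameters, $\hat V_{\mathbb R^2}\le C_0/L$. Under Assumption 1,*
$$\lim L\,\hat V_\emptyset=\Big(1-\frac1a\Big)\frac{\phi(w_+)}{e}. \tag{23}$$

*Proof:* Each link is now a Geo/Geo/1 queue with service rate $\hat s_i=\gamma_i\phi_i\prod_{j\ne i}(1-h_{ji}\gamma_j)$. A fresh link has $\xi<\hat s_i$, so the integral in (20) is at most $\lambda c\,\mathbb E^0\hat s_0$. This is at most $C_0$ by (21).

As in (9), a fresh link also has $\xi(1-\xi)\le\psi\hat s_i$. For a blind policy, put $J=\lambda c\,\mathbb E^0[\gamma_0w_0]$. Then
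$$\int_{\xi_1}^{\xi_2}\Theta_a\frac{d\xi}{\xi}\le\frac{\psi\lambda c}{1-\xi_2}\,\mathbb E^0\big[\gamma_0\phi_0e^{-J/w_0}\big]\le\frac{\psi Jk(J)}{1-\xi_2}\le\frac{\psi\,\phi(w_+)}{e(1-\xi_2)}.$$

For the lower bound, keep $\ell$ and $z(u)$ as in Section III. Take $w=w_+$, $g=1/\ell$ and $\gamma=ez/\phi(w_+)$. The calculations behind (13) and (14) give $\mathbb E_u\hat s_0=z(u)$ and $\mathbb E_u[1/\hat s_0]\le(1+o(1))/z(u)$. The last two steps of Appendix C now apply with $m_0=1/\hat s_0$ and $\tau=\phi(w_+)/(e\ell)$. ∎

Comparing (22) with (23), the silence of empty queues is worth exactly a factor $e$ at a single power. It is also the source of the entire first-order gain from power control.

**Remark 3.** *The rule of [2] was designed for a different objective, and it performs poorly under (6). Let $S$ be deterministic, put $f(y)=(1+\|y\|^\alpha/(Tr^\alpha))^{-1}$, and take $X_0=0$. The rule satisfies $\gamma_0\le1/Z$, where*
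$$Z=\sum_{j\ne0,\,y_j\in S}f(y_j)+\lambda\int_{S^c}f.$$
*Since $\mathbb Ee^{-Z}\le e^{-\lambda c/2}$, we get $\Theta_a(\xi)\le\lambda c\,\xi\,e^{1/\xi-\lambda c/2}$. This is exponentially small in $\lambda$ once $\xi\ge4/(\lambda c)$.*

### C. Large Dynamic Range

We finally allow the power set to grow with the range of rates.

**Theorem 5.** *Let $\mathcal P=[P_{\min},P_{\max}]$ and $q=\psi\phi(w_-)/9$. Suppose that $L\ge2$, $\lambda c\,\xi_1\ge1$ and $\xi_2\le q/4$. Then*
$$\frac{q}{288}\min\Big\{1,\frac{1+\delta\ln\Delta}{L}\Big\}\le V_\emptyset\le V_{\mathbb R^2}\le C_0\min\Big\{1,\frac{1+\delta\ln\Delta}{L}\Big\}.$$

*Proof:* See Appendix E. ∎

We have not optimized these constants. Without noise, $V_S$ stays bounded away from zero as $L\to\infty$ if and only if $\ln\Delta=\Omega(L)$. When $\Delta\ge(2\xi_2/\xi_1)^{\alpha/4}$, the policy in the proof is simple. Each active link draws its access probability with density proportional to $\gamma^{-2}$ and uses the power
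$$P\propto\gamma^{\alpha/4}.$$
By Remark 2, this policy is then within a constant factor of centralized scheduling at every rate in the range.

## V. Numerical Results

Table II evaluates (22) and (23) for $\alpha=4$, $\sigma^2=0$ and $a=\infty$. The entries are limits computed from the formulas, not simulations. We make no claim about their accuracy at moderate $L$.

**Table II: Limit of $L$ times the guaranteed fresh throughput**

| Dynamic range | Dominant system | Two extreme powers | Interval of powers |
|---|---|---|---|
| 0 dB | 0.368 | 1 | 1 |
| 20 dB | 0.368 | 1.697 | 1.847 |
| 40 dB | 0.368 | 1.945 | 2.694 |
| 60 dB | 0.368 | 1.992 | 3.541 |

At 20 dB, two powers give most of the available gain. At larger ranges the intermediate powers matter, and the gain grows linearly in decibels.

## VI. Conclusion

We studied how well a static policy can keep a dense Poisson network fresh when the update rate is unknown. For a fixed power set, the guarantee decays as the inverse logarithm of the rate uncertainty. We found the exact constant for blind policies and for small observation disks. For an interval of powers without noise, a polynomial dynamic range is necessary and sufficient to remove the decay. The dominant system shows none of this gain from power control.

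Two constants remain undetermined: the one for observation windows of fixed radius, and the one for an unlimited dynamic range. In both cases our bounds give only the order.

## Appendix

### A. Proof of Lemma 1

Extend the arrival, access and fading variables to all $t\in\mathbb Z$. Couple the arrivals monotonically in $\xi$. The indicator $d_i$ is nonincreasing in $\zeta$, so the update (2) is nondecreasing in the queue vector.

Let $Q^{[n]}(t)$ be the state at time $t$ when the system starts empty at time $t-n$. It is nondecreasing in $n$ and in $\xi$. Its limit $\bar Q(t)$ is stationary and ergodic, and it depends only on slots before $t$. Interference converges monotonically along this limit, so $\bar Q$ satisfies (2).

*(a)* The event $\{\bar Q_i(t)=\infty\}$ does not depend on $t$, and so it has probability $0$ or $1$. Monotonicity in $\xi$ defines $\xi_i^*$. For a stable link, $(\bar Q_i(t)-\bar Q_i(0))/t$ is bounded and tends to zero in probability. The mean increment is therefore zero, which by (3) is (8). This also gives $\xi_i^*\le\gamma_i$.

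*(b)* For $t\ge n$ we have $Q_i^{[n]}(t)\le Q_i(t)\le\bar Q_i(t)$. By the ergodic theorem and monotone convergence, the time average of $Q_i$ tends to $\mathbb E\bar Q_i$. Counting waiting packets gives
$$\sum_{t\le t_N}Q_i(t)\le\sum_{n\le N}(t_n'-t_n)\le\sum_{t\le t_N'}Q_i(t).$$
Also $t_N/N\to1/\xi$. If $\mathbb E\bar Q_i=\infty$, the first inequality gives $A_i^{\rm p}=\infty$. Otherwise $Q_i(t)/t\to0$ a.s., so $t_N'/N\to1/\xi$. The average delay is then $\mathbb E\bar Q_i/\xi$. Adding the average interarrival time proves (b).

*(c)* In the stationary regime, $d_i(t)$ is at most the indicator obtained when only the links of $\mathcal U$ interfere. These indicators are i.i.d. with mean $s=\gamma_i\phi_i\prod_{j\in\mathcal U}(1-h_{ji}\gamma_j)$. Hence $\bar Q_i$ dominates a stationary Geo/Geo/1 queue. The mean length of that queue is $\xi(1-\xi)/(s-\xi)$ if $s>\xi$, and is infinite otherwise. By (b), freshness forces this mean to be less than $a-1$. Thus
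$$s>\xi+\frac{\xi(1-\xi)}{a-1}\ge\frac{\xi(1-\xi)}{\psi}.\qquad∎$$

### B. Proof of Theorem 1

Fix a link $o$ with $\xi<\beta_o$, and put $\theta=\xi m_o<1-3\epsilon$. Let $\mathcal G=\{i:m_i\le m_o\}$. Let $\mathbf B_{\mathcal G}$ be the restriction of $\mathbf B$ to $\mathcal G$, and set $\mathbf G=\sum_{n\ge0}\mathbf B_{\mathcal G}^n$. On $\mathcal G$ we have
$$\mathbf G\mathbf 1\le\mathbf Gm\le m/(1-\epsilon),$$
so the sums below converge absolutely.

For $i\in\mathcal G$, the hypothesis gives $\sum_{j\notin\mathcal G}b_{ij}\le\epsilon m_i/m_o$. By (3) and $m_is_i\ge1$,
$$m_i\,\mathbb E[\zeta_id_i\mid\mathcal F_t]\ \ge\ \zeta_i\prod_j(1-b_{ij}\zeta_j)\ \ge\ \zeta_i-(\mathbf B_{\mathcal G}\zeta)_i-\epsilon\frac{m_i}{m_o}.$$

Define the workload $W_i=\sum_{j\in\mathcal G}G_{ij}m_jQ_j$, and let $D_i(t)=W_i(t+1)-W_i(t)$. Since $\mathbf G(\mathbf I-\mathbf B_{\mathcal G})\zeta=\zeta$, the last inequality yields
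$$\mathbb E[D_i\mid\mathcal F_t]\le\Big(\xi+\frac\epsilon{m_o}\Big)(\mathbf Gm)_i-\zeta_i\le\frac{\theta+\epsilon}{1-\epsilon}-\zeta_i.$$

Let $\langle\cdot\rangle$ denote expectation averaged over the slots $0,\dots,n-1$. Sum the increments of $W_i^2$ and use $W_i(0)=0$. This gives
$$\langle W_i\zeta_i\rangle\le\frac{\theta+\epsilon}{1-\epsilon}\langle W_i\rangle+\frac12\langle D_i^2\rangle. \tag{24}$$
Put $M=\sup_{j\in\mathcal G}\langle Q_j\rangle$, which is at most $n$. We bound the three terms of (24).

- Since $G_{ii}\ge1$, we have $W_i\zeta_i\ge m_iQ_i$.
- We have $\langle W_i\rangle\le Mm_i/(1-\epsilon)$.
- Total departures never exceed total arrivals, so $\langle(Q_j(t+1)-Q_j(t))^2\rangle\le2\xi$. Minkowski's inequality then gives $\langle D_i^2\rangle\le2\xi m_i^2/(1-\epsilon)^2$.

Divide (24) by $m_i$, use $\xi m_i\le\theta$, and take the supremum over $\mathcal G$. We obtain
$$(1-\epsilon)^2M\le(\theta+\epsilon)M+\theta.$$
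Hence $M\le\theta/(1-3\epsilon-\theta)=\xi/(\beta_o-\xi)$. Letting $n\to\infty$ gives the same bound on $\mathbb E\bar Q_o$. Lemma 1(b) now gives (11). ∎

### C. Proof of Theorem 2

*Feasibility.* Define $J_\eta<\infty$ by $\int_0^{J_\eta}k=(1-\eta)\kappa$. Then $J(u)\le J_\eta$, and $\mu(u)\ge\mu_\eta:=w_-k(J_\eta)>0$. Under Assumption 1,
$$\sup_u\gamma(u)\le\frac{\xi_2}{\eta\mu_\eta}\to0,\qquad \bar g:=\frac{\tau}{\mu_\eta}\to0.$$
Also $\int g/\gamma\,du=\int\tau/z\,du\le\tau/\xi_1$, which is at most $\lambda c$ once $\tau\le1$. So (16) is eventually a ranked policy.

*Mean of $m_0$.* Take $\epsilon=\eta/3$, so that $\omega\to0$. By (14), $F(u)\le(1+o(1))/z(u)$ uniformly in $u$. Since $z(v)=z(u)e^{u-v}$, inequality (15) gives
$$z(u)\,\mathbb E_um_0\le(1+o(1))\Big(1+\frac{w_+}{w_-}\frac{\omega}{1-\omega}\Big)=1+o(1).$$

*Concentration.* Put $Y=z(u)m_0$. By (13), $\mathbb E_u[1/Y]\le\mathbb E_us_0/z(u)=1$. Therefore the nonnegative variable $Y+1/Y-2$ has mean $o(1)$. It follows that $Y\to1$ in probability, uniformly in $u$. In particular, $\beta_0=(1-\eta)z(u)/Y$ exceeds $(1-2\eta)z(u)$ with probability $1-o(1)$.

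*Counting fresh links.* Fix $\xi\in[\xi_1,\xi_2]$, and put $z_\xi=\xi/(\psi(1-2\eta))$. This lies in $[\xi_1,\xi_2/\eta]$, the range of $z$. By Theorem 1, a link with $z(u)\ge z_\xi$ is fresh with probability $1-o(1)$. Uniformly in $\xi$,
$$\Theta_a(\xi)\ge(1-o(1))\,\xi\tau\int_{z_\xi}^{\xi_2/\eta}\frac{dz}{z^2}\ge(1-o(1))\,\tau(\psi-3\eta).$$
Finally, $L\tau\to(1-\eta)\kappa$. ∎

### D. Proof of the Upper Bound in Theorem 4

We first consider a blind policy. Let $v=\inf_{[\xi_1,\xi_2]}\Theta_a$. Theorem 3 gives $v\le C_0\kappa/L\to0$, and clearly
$$Lv\le\int_0^{\xi_2}\min\{\Theta_a(\xi),v\}\frac{d\xi}\xi. \tag{25}$$
For $x\in[0,1]$, define
$$I(x)=\lambda c\,\mathbb E^0\min\{\gamma_0,x\},\qquad \mathcal J(x)=\lambda c\,\mathbb E^0[\gamma_0w_0;\ \gamma_0\le x].$$
The function $I$ is continuous, $\mathcal J$ is right-continuous, and $\mathcal J\le w_+I$. Fix $K,\eta>0$. Let $x^*$ be the largest $x\in(0,1]$ with $I(x)\le K$.

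*Step 1: rates above $x^*$.* These matter only if $x^*<\xi_2$, in which case $I(x^*)=K$. All links with transmitters in a square of diameter $r$ satisfy $h_{ji}\ge h_1:=T/(T+2^\alpha\Delta)$. Let $Z$ be the sum of $\min\{\gamma_j,x^*\}$ over these links. Then $\mathbb EZ=Kr^2/(2c)$. The Laplace functional and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$ give
$$\mathbb Ee^{-h_1Z}\le e^{-h_1\mathbb EZ/2}. \tag{26}$$
By (19) and Campbell's theorem, these rates contribute to (25) at most
$$\lambda c\,\mathbb E^0[\xi_0^*;\ \xi_0^*>x^*]\le\varepsilon_K:=\frac{2ce}{r^2h_1}\,e^{-h_1Kr^2/(4c)}.$$

*Step 2: rates below $x^*$.* Put $x_0=0$, and continue with
$$x_{n+1}=\min\big\{x^*,\ \inf\{x:\mathcal J(x)>\mathcal J(x_n)+\eta\}\big\}$$
until $x^*$ is reached. This gives $N\le1+w_+K/\eta$ intervals, each satisfying $\mathcal J(x_{n+1}-)\le\mathcal J(x_n)+\eta$.

Let $\xi\in(x_n,x_{n+1})$ with $\xi\le\xi_2$. Every link with $\gamma_j\le x_n$ is saturated. The fresh links therefore fall into two groups.

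The first group has $\gamma_0\ge x_{n+1}$. It contributes at most $\xi I(x_{n+1})/x_{n+1}\le K\xi/x_{n+1}$ to $\Theta_a(\xi)$. Its contribution to (25) is thus at most
$$\int_0^{x_{n+1}}\sqrt{vK\xi/x_{n+1}}\ \frac{d\xi}\xi=2\sqrt{vK}.$$

The second group has $x_n<\gamma_0<x_{n+1}$. Put $M_n=\prod_{j\ne0:\,\gamma_j\le x_n}(1-h_{j0}\gamma_j)$ and $\psi'=\psi/(1-\xi_2)$. By (9), freshness requires $\xi\le\psi'\gamma_0\phi_0M_n$. By (4),
$$\mathbb E^0[M_n\mid\gamma_0,w_0]=e^{-\mathcal J(x_n)/w_0}. \tag{27}$$
Integrating over $\xi$, this group contributes at most
$$\begin{aligned}
\psi'\lambda c\,\mathbb E^0\big[\gamma_0\phi_0e^{-\mathcal J(x_n)/w_0};\ x_n<\gamma_0<x_{n+1}\big]
&\le\psi'k(\mathcal J(x_n))\big(\mathcal J(x_{n+1}-)-\mathcal J(x_n)\big)\\
&\le\psi'e^{\eta/w_-}\int_{\mathcal J(x_n)}^{\mathcal J(x_{n+1}-)}k.
\end{aligned}$$
The last step uses $k(J)\le e^{y/w_-}k(J+y)$ for $y\ge0$. The intervals of integration do not overlap, so
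$$Lv\le\psi'e^{\eta/w_-}\kappa+2(1+w_+K/\eta)\sqrt{vK}+\varepsilon_K.$$
This bound is uniform over blind policies. Take the limit in Assumption 1, and then let $\eta\to0$ and $K\to\infty$. This proves (22).

*Step 3: disk windows.* Blindness was used only in (26) and (27). It suffices to prove both as upper bounds with a uniform additive error $o(1)$, for fixed $K$. Indeed, the error in (27) is multiplied in total by at most $\psi'\lambda c\,\mathbb E^0[\gamma_0;\gamma_0<x^*]\le\psi'K$.

Since $\lambda c\,\xi_2\ge1$, the hypotheses imply $\lambda\to\infty$ and $R\to0$. Enlarging the window if necessary, we may assume $\lambda R^2\ge1$.

Let $\mathcal D$ be a fixed bounded set. Consider any sum $Z=\sum_{X_j\in\mathcal D}f(X_j,\gamma_j,w_j)$ with $0\le f\le\xi_2$. We claim that, uniformly in $f$ and in the policy,
$$\operatorname{Var}Z\le o(1)\,(1+\mathbb EZ). \tag{28}$$

Let $\Lambda$ be the intensity measure of the Poisson process of links and seeds. The Poincaré inequality [21] states that
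$$\operatorname{Var}Z\le\int\mathbb E(Z^{+z}-Z)^2\,\Lambda(dz),$$
where $Z^{+z}$ is the value of $Z$ after the link $z$ is inserted. Let $U_z$ be the sum of the terms of $Z$ whose transmitters lie within distance $R$ of an endpoint of $z$. Only these terms can change. Bounding the squared change by the sum of the squares of $U_z$ before and after insertion, and applying Mecke's formula, gives
$$\operatorname{Var}Z\le\mathbb E\int U_z^2\,\Lambda(dz)+\mathbb E\sum_iU_i^2.$$

Put $n_0=C(\lambda R^2+\ln\lambda)$ for a large constant $C$. Let $\mathcal E$ be the event that every disk of radius $R$ meeting $\mathcal D$ contains at most $n_0$ nodes. Each such disk lies in one of $O(\lambda)$ fixed disks of radius $2R$. Poisson tail bounds therefore give $\mathbb P(\mathcal E^c)=O(\lambda^{-10})$. On $\mathcal E$, every $U_z$ and $U_i$ is at most $2n_0\xi_2$, and
$$\sum_iU_i\le n_0Z,\qquad \int U_z\,\Lambda(dz)\le2\pi\lambda R^2Z\le n_0Z.$$
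By Cauchy–Schwarz and Poisson moment bounds, $\mathcal E^c$ contributes $O(\lambda^3)\,\mathbb P(\mathcal E^c)^{1/2}=o(1)$. Thus $\operatorname{Var}Z\le4n_0^2\xi_2\,\mathbb EZ+o(1)$, which proves (28).

The sum in Step 1 has terms at most $x^*<\xi_2$ and a fixed mean. So (28) gives (26) with error $o(1)$.

For (27), take $X_0=0$. Condition on all links with an endpoint within distance $R$ of the origin. These determine $y_0$, $\gamma_0$ and $w_0$. Let $E_R$ be the $2R$-neighborhood of the set $\{0\}\cup\{x:\|x\|=r\}$. Transmitters outside $E_R$ observe none of the conditioned links. Their locations and decisions therefore have the same joint law as in the stationary network.

Now $M_n\le e^{-Z}$, where $Z$ sums $h_{j0}\gamma_j\mathbf 1\{\gamma_j\le x_n\}$ over $X_j\in\mathcal D\setminus E_R$. Only intervals with $x_n<\xi_2$ matter, so (28) applies. Since $\mathbb EZ\le w_+K/w_-$, it gives $\mathbb Ee^{-Z}\le e^{-\mathbb EZ}+o(1)$.

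Finally, the area of $E_R$ tends to zero. By (4) and the compactness of $\mathcal W$, choosing $\mathcal D$ to be a large disk makes $\mathbb EZ$ arbitrarily close to $\mathcal J(x_n)/w_0$, uniformly. This proves the required form of (27). ∎

### E. Proof of Theorem 5

The upper bound follows from Theorem 3 and (17). For the lower bound, put
$$\ell=L+\ln2,\qquad \vartheta=\min\Big\{\frac12,\frac{\delta\ln\Delta}{\ell}\Big\},\qquad g=\frac1{24}\max\Big\{\vartheta,\frac1\ell\Big\}.$$
Use the ranked policy with this constant $g$ and with
$$\gamma(u)=\frac{2\xi_2}{q}e^{-u},\qquad w(u)=w_+e^{-\vartheta u}.$$
It is feasible, because $\gamma\le1/2$, $w\ge w_-$, and $\int g/\gamma\,du\le gq/\xi_1\le\lambda c$.

We have $J(u)/w(u)\le g\min\{1/\vartheta,\ell\}=1/24$. By (13) and (14),
$$F(u)\le\frac{e^{1/12}}{\phi(w_-)\gamma(u)}.$$
Take $\epsilon=1/6$. Then $\omega=12g\le1/4$, and (15) gives
$$\mathbb E_um_0\le\frac{e^{1/12}}{\phi(w_-)\gamma(u)}\Big(1+\frac{\omega}{1-\vartheta-\omega}\Big)<\frac{9}{4\phi(w_-)\gamma(u)}.$$
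By Markov's inequality, $\psi\beta_0=\psi/(2m_0)$ exceeds $q\gamma(u)$ with probability at least $1/2$. For every $\xi\in[\xi_1,\xi_2]$, Theorem 1 then gives
$$\Theta_a(\xi)\ge\frac{\xi g}2\int_{\xi/q}^{2\xi_2/q}\frac{d\gamma}{\gamma^2}\ge\frac{gq}4.$$
Since $2\le\ell\le3L/2$,
$$24g=\min\Big\{\frac12,\frac{\max\{1,\delta\ln\Delta\}}{\ell}\Big\}\ge\frac13\min\Big\{1,\frac{1+\delta\ln\Delta}{L}\Big\}.$$
This proves the lower bound. ∎
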